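# Lower Bounds for Derivative-Free Stochastic Optimization under the Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the complexity bounds of Bollapragada, Karamanli and Wild for derivative-free optimization with common random numbers can be improved under their own hypotheses. The objective on $\mathbb R^d$ is $\kappa\mu$-smooth, satisfies the Polyak–Łojasiewicz inequality with constant $\mu$, has initial gap at most $\Delta$, and need not be convex. Every sample function is $\bar\kappa\mu$-smooth, and the gradient variance is at most $\beta_1\|\nabla F\|^2+\beta_2$. Put $n=\beta_2/(\mu\epsilon)$, $b=1+\min\{\beta_1,\bar\kappa^2\}$ and $\Gamma(m)=\min\{\kappa m,\bar\kappa\sqrt m\}$. We prove that the number of evaluations needed to reach accuracy $\epsilon$ with probability $2/3$ is, up to absolute constants,
$$d\,\big[\Gamma(b)\log(\Delta/\epsilon)+\Gamma(n)+n\big].$$
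The lower bound covers all randomized algorithms and allows unlimited reuse of samples. It requires $\kappa$, $\Delta/\epsilon$ and $d/\log(2+\min\{\beta_1+n,\bar\kappa^2\})$ to exceed a large absolute constant. With exact function values, the dimension therefore only has to exceed a constant, and the cost $d\kappa\log(\Delta/\epsilon)$ of finite-difference gradient descent is optimal.

## 1 Introduction

We study the number of function evaluations needed to solve
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)]\tag{1.1}$$
without derivatives. One sample $\zeta$ may be evaluated at several points, which is known as using common random numbers (CRN).

Bollapragada, Karamanli and Wild [1] analyze five gradient estimators for (1.1), combined with adaptive sample sizes. They assume that $\nabla F$ is $L$-Lipschitz, that every $\nabla f(\cdot,\zeta)$ is $\bar L$-Lipschitz, that the gradient variance is at most $\beta_1\|\nabla F\|^2+\beta_2$, and that
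$$\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*)\qquad\forall x\in\mathbb R^d.\tag{1.2}$$
They take (1.2) as their definition of strong convexity. It is the Polyak–Łojasiewicz (PL) inequality, and it does not imply convexity.

Let $\kappa=L/\mu$, $n=\beta_2/(\mu\epsilon)$ and $\Lambda=\log(\Delta/\epsilon)$, where $\Delta$ bounds the initial gap. At fixed confidence, with $N\le d$ directions per iteration and a small enough sampling radius, the best bounds in [1, Theorems 3.8 and 3.10] are
$$\mathcal O\Big(\frac dN\,\kappa\Lambda\Big)\ \text{iterations},\qquad \mathcal O\big(d\kappa(1+\beta_1+n)\Lambda\big)\ \text{evaluations}.\tag{1.3}$$
Each of these is a product of several costs, and optimality in $d$ or in $\epsilon$ alone does not show that the costs must multiply. Moreover, derivative-free methods are often used when $d$ is much smaller than $\kappa$, whereas the usual hard instances for (1.2) need a new coordinate for every step. We construct instances on which the costs do multiply, in a dimension that need not grow with $\kappa$, and we give a method that matches them.

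### 1.1 Literature Review

**Lower bounds from function values.** Duchi et al. [2] established the cost of the dimension in stochastic convex optimization with CRN. For exact values, Kerger [3] treats nonsmooth convex objectives, and Wu et al. [4] prove a bound of order $d\sqrt\kappa$ for smooth strongly convex objectives when $d$ is large enough relative to $\kappa$. Peng et al. [5] study the cost of determinism for smooth nonconvex objectives. We know of no published lower bound for the PL class that contains the product $d\kappa$.

**The PL inequality.** Yue et al. [6] proved that deterministic first-order methods need $\Omega(\kappa\Lambda)$ queries in high dimension. Masiha et al. [7] proved $\Omega(\kappa n)$ for an oracle that returns stochastic gradients and no values. Ou and Wang [8] treat heavy-tailed noise, and Peng et al. [9] treat finite sums with individually smooth components. These are all results about gradient oracles. Variance reduction under (1.2) is analyzed in [10, 11]. Our upper bound is a restarted finite-difference version of the estimator of Cutkosky and Orabona [12]. Only its tuning is specific to this paper.

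**Fixed dimension.** The complexity of finding stationary points in low dimension was studied in [13, 14, 15]. Two recent preprints [16, 17] show that the $\epsilon^{-2}$ exponent of gradient descent is optimal for randomized first-order methods in dimensions seven and six, respectively. That a fixed dimension can force the dimension-free rate is their discovery, and their thresholds are far smaller than ours. We have not compared the constructions in detail and claim no priority for multiscale hiding as such.

**Remark 1.** The closest work in technique is that of Zhang et al. [18], on stationarity over a ball with reusable samples. Their proof already contains a time coordinate, a hidden vector that enters the function linearly and is perturbed in each sample, and a coupling with a truncated oracle. Our Lemma 3.4 is their posterior argument, extended to small and zero noise. The results differ in four ways. (i) Their gap is controlled only on a ball, whereas our objective satisfies (1.2) on all of $\mathbb R^d$. (ii) Their dimension grows with the logarithm of the number of hidden steps, and ours does not. (iii) We cover exact values and multiplicative noise. (iv) We determine the dependence on the smoothness of the sample functions.

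### 1.2 Contributions

All lower bounds below assume that $\kappa$ and $\Delta/\epsilon$ exceed an absolute constant.

1. We prove that exact function values require $\Omega(d\kappa\Lambda)$ evaluations in every dimension above an absolute constant. The iteration bound in (1.3) is then optimal for every $N\le d$ (Theorem 3.7).
2. We determine the minimax number of stochastic evaluations jointly in $d,\mu,L,\bar L,\beta_1,\beta_2,\Delta$ and $\epsilon$, provided $d$ exceeds a constant multiple of $\log(2+\min\{\beta_1+n,\bar L^2/\mu^2\})$ (Theorem 3.9).
3. Under the same dimension condition, we identify what can be removed from (1.3). If $\bar L\ge L\sqrt{1+\beta_1+n}$, only the logarithm multiplying $n$ can be removed. For smaller $\bar L$, variance reduction achieves all the remaining improvement (Table 3.1).

### 1.3 Notation

Norms are Euclidean or operator norms, and $a_+=\max\{a,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which in particular do not depend on $d$. The letter $C$ denotes such a constant. Besides $\kappa$, $n$ and $\Lambda$, we use
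$$\bar\kappa=\bar L/\mu,\qquad b=1+\min\{\beta_1,\bar\kappa^2\},\qquad\Gamma(m)=\min\{\kappa m,\bar\kappa\sqrt m\}.$$

### 1.4 Organization of the Paper

Section 2 gives the model, the method and the hard instances. Section 3 analyzes the instances and derives the complexity results. Section 4 discusses limitations. Two longer calculations are in Appendix A.

## 2 Algorithmic Framework and Hard Instances

Fix $0<\mu\le L\le\bar L$, $\beta_1,\beta_2\ge0$ and $\Delta>0$.

**Assumption A.** The gradient $\nabla F$ is $L$-Lipschitz, and $\nabla f(\cdot,\zeta)$ is $\bar L$-Lipschitz for every $\zeta$.

**Assumption B.** For all $x$, $\ \mathbb E\|\nabla f(x,\zeta)-\nabla F(x)\|^2\le\beta_1\|\nabla F(x)\|^2+\beta_2$.

**Assumption C.** The function $F$ attains its minimum $F^*$, satisfies (1.2), and has $F(0)-F^*\le\Delta$.

Let $\zeta_1,\zeta_2,\dots$ be independent samples, which the algorithm does not see. A query is a pair $(x,j)$, and its answer is the real number $f(x,\zeta_j)$. The algorithm knows all the parameters. It chooses its queries and its output $\hat x$ as measurable functions of earlier answers and independent randomness. We write $\mathcal W^*(\epsilon)$ for the smallest query budget with which some algorithm achieves $\mathbb P(F(\hat x)-F^*\le\epsilon)\ge2/3$ on every instance satisfying Assumptions A–C.

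### 2.1 A Finite-Difference Method

For a set $S$ of samples, let $F_S$ be the average of the corresponding sample functions. Let $\nabla^{FD}F_S$ be its forward-difference gradient with radius $\nu$, which costs $(d+1)|S|$ evaluations.

**Algorithm 1.** Start at $x=0$ and let $I=\lceil\log_2(3\Delta/\epsilon)\rceil$. For $i=0,\dots,I-1$, perform the following round, with fresh samples in each $S_k$.

1. Set $\Delta_i=2^{-i}\Delta$ and
$$m=b+\frac{\beta_2}{\mu\Delta_i},\qquad w=\min\Big\{1,\frac{\bar\kappa}{\kappa\sqrt m}+\frac1\kappa\Big\},\qquad M=\lceil128wm\rceil,\qquad\nu=\frac{\sqrt{\mu\Delta_i/d}}{4\kappa\bar L}.$$
2. Set $x_0=x$ and $g_0=\nabla^{FD}F_{S_0}(x_0)$, with $|S_0|=\lceil\kappa\rceil M$.
3. For $k=0,\dots,\lceil9\kappa\rceil-1$, take $|S_{k+1}|=M$ and set
$$x_{k+1}=x_k-\frac{g_k}{2L},\qquad g_{k+1}=\nabla^{FD}F_{S_{k+1}}(x_{k+1})+(1-w)\big(g_k-\nabla^{FD}F_{S_{k+1}}(x_k)\big).$$
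4. Replace $x$ by the last iterate.

The output is the final $x$. When $w=1$, this is the finite-difference iteration of [1] with prescribed sample sizes.

### 2.2 Nested Wells

Write $x=(s,y)\in\mathbb R\times\mathbb R^D$ with $D=d-1$, and call $s$ *time*. A dot denotes a derivative in $s$. At each time, the hard function has a stack of nested wells in $y$. It decreases with time at the bottom of the innermost well and increases with time outside that well. A point that jumps ahead without knowing where the wells are is therefore led backwards.

Fix a $C^\infty$ function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta'>0$ on $(0,1)$, and $\vartheta(\tau)+\vartheta(1-\tau)=1$. Fix vectors $v_1,v_2,\dots$ in the unit ball of $\mathbb R^D$ and an integer $J\ge6$. Put
$$P=2^{8J},\qquad K=P^{3/2}=2^{12J}.$$

A *well* $B$ has an integer label, a center $y_B$, a radius $r_B$ and two depths $p_B,q_B\ge0$. Its total depth is $p_B+q_B$. Its *core* and its *disc* are the closed balls about $y_B$ of radii $r_B$ and $3r_B$. Set
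$$\psi_B=\vartheta\big(2-\|y-y_B\|/r_B\big),\qquad\chi_B=\vartheta\big(3-\|y-y_B\|/r_B\big).$$

The stack is ordered from outermost to innermost. Initially it contains only the *root*, with label $0$, center $0$ and radius $P$. By convention, the root has $\psi=\chi=1$ and disc $\mathbb R^D$. Define
$$G(s,y)=-s+\sum_{B\text{ in the stack at time }s}\big[p_B(1-\psi_B)+q_B(1-\chi_B)\big].\tag{2.1}$$

The stack changes through three operations. Unless stated otherwise, the innermost well has $\dot p=2$ and all other parameters are constant. Each operation has a scale $R$, and $\tau$ is the time since its start divided by $R$.

- **Split** (duration $3R$). Let $A$ be the innermost well and $R=r_A$. Append a well $B$ with the next unused label $t$, center $y_A+Rv_t/2$, radius $R/64$ and zero depths. Let $\dot p_B=2\vartheta(\tau-1)$ and $\dot p_A=2-\dot p_B$.
- **Merge** (duration $R$). Let $A',A,B$ be the last three wells and $R=r_{A'}$. Multiply the initial depths of $A$ by $1-\vartheta(\tau)$, and add the total amount removed to $q_B$. At the end, delete $A$.
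- **Move$(r)$** (duration $R$). Let $A,B$ be the last two wells, where $R=r_A\ge64r$ and $B$ has label $t$. Interpolate $(y_B,r_B)$, with weight $\vartheta(\tau)$, from its initial value to $(y_A+Rv_t/2,\ r)$.

The Split that creates label $t$ is called Split $t$, and $s_t$ is its starting time. It always acts on well $t-1$.

The operations are performed consecutively. The following procedure replaces an innermost well of radius $\rho u$ by a new well of the same radius.

**Cycle$(\rho,u)$.**

1. Split.
2. If $\rho>2^{48}$, perform Move$(\rho^{7/8}u)$, and then run Cycle$(\rho^{7/8},u)$ a total of $\lceil\rho^{3/16}\rceil$ times.
3. Merge, and then Move$(\rho u)$.

The full schedule consists of epochs $l=0,1,2,\dots$. Epoch $l$ starts with an innermost well of radius $R_l=2^{-lJ}P$.

**Epoch $l$.**

1. Split, and then Move$(R_{l+1})$.
2. For each *stage* $i=lJ,\dots,lJ+J-1$, put $u=2^{-i}$ and $\rho=R_{l+1}/u\in[P^{7/8},P)$. Run Cycle$(\rho,u)$ a total of $\lceil K\rho^{-3/2}\rceil$ times.

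Step 1 counts as part of stage $lJ$. Only the centers depend on the vectors $v_t$. All times, labels, radii and depths are deterministic.

**Lemma 2.1 (Schedule).** *The total duration is finite. Translate time so that the schedule occupies $[s_1,0)$. Then the following hold.*

*(a) Stage $i$ contains $\asymp K$ Splits, each with $R\ge2^{-i}$, and $|s|\asymp2^{-i}K$ throughout the stage. In particular, $|s_t|\asymp|s_{t+1}|$.*

*(b) Labels increase along the stack. The disc of each non-root well lies in the interior of the preceding core.*

*(c) A non-root well satisfies $p_B\ge r_B$ from $\tau=2$ in the Split that creates it until the end of the next Split.*

*(d) For each non-root well $B$ present at time $s<0$, there is $\sigma\le s$ such that $B$ and its successors have combined depth at most $2(s-\sigma)$, and*
$$|\sigma|\,(s-\sigma+r_B)\lesssim Kr_B^2.$$
*If $B$ is innermost during a Merge, the depth bound also holds with the disappearing well included.*

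*(e) Suppose $B$ has label $t$ and its predecessor has label $t^-$. Then $y_B=\bar y+\lambda v_t$, where $\bar y$ depends only on time and $v_1,\dots,v_{t-1}$, the number $\lambda>0$ is deterministic, and*
$$r_B/\lambda\le\min\{1/32,\ C(t-t^-)^{-1/20}\}.$$

*Proof.* See Appendix A.1. ∎

Part (e) is what permits a fixed dimension. A well whose discovery would save many steps is correspondingly hard to hit.

The function $G$ is $C^\infty$ for $s<0$ and satisfies $G\ge-s$. We extend it to $s\ge0$. Let $A_l$ be the well split at the start of epoch $l$. From then on it neither moves nor disappears, and the cores of the $A_l$ shrink to a point $y^*$.

Once epoch $l$ has begun, the wells before $A_l$ are frozen, and the combined depth of the others grows at rate $2$. Hence $\partial_sG=1$ outside the disc of $A_l$. Near each point $(0,y)$ with $y\ne y^*$, we thus have
$$G(s,y)=s+G_0(y)$$
for a smooth function $G_0\ge0$. We use this formula for all $s\ge0$, with $G_0(y^*)=0$. The stack at these times is $A_0,A_1,\dots$, and parts (b) and (e) remain valid.

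If epoch $l$ starts at time $\sigma$, then $G\le-s+2(s-\sigma)\le2|\sigma|$ on the core of $A_l$ for $\sigma\le s<0$. The extension is therefore continuous on $\mathbb R^d$.

### 2.3 The Complete Instance

Take $A$, $R$ and $\tau$ from Split $t$, and put $z=(y-y_A)/R$, where $y_A$ is the center during that Split. For $a\in\mathbb R^D$, define the *hint*
$$H_t(x;a)=\frac R2\,\vartheta(\tau)\,\vartheta(3-\tau)\,\vartheta(3-\|z\|)\,\big(\|z\|^2-a^Tz\big).$$
It vanishes unless $s$ belongs to Split $t$ and $y$ belongs to the disc of well $t-1$.

Let $\mathcal V$ be the law $\mathcal N(0,I/(4D))$ conditioned on the unit ball. By Gaussian concentration, the conditioning removes mass at most $e^{-D/2}$. A sample is a sequence $\zeta=(\xi_1,\xi_2,\dots)$ of independent vectors with law $\mathcal V$. For a noise level $\gamma\ge0$, define
$$f(x,\zeta)=\tfrac12G^2+\tfrac12(2s-G)_+^2+U(y)+\eta\sum_{t\ge1}|s_t|\,H_t(x;v_t+\gamma\xi_t),\tag{2.2}$$
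where
$$U(y)=\frac{|s_1|}{2P}(\|y\|-P)_+^2.$$
Here $\eta\in(0,1]$ is a small absolute constant, fixed in Lemma 3.2. Since $\mathcal V$ is symmetric, $F$ is given by (2.2) with $\gamma=0$. We write $\bar\gamma=\max\{1,\gamma\}$ and $x^{\rm in}=(s_1,0)$, so that $F(x^{\rm in})=s_1^2/2$.

## 3 Theoretical Results

### 3.1 Analysis of the Instances

**Lemma 3.1 (Smoothness).** *The Lipschitz constant of $\nabla F$ is $\lesssim K$. That of every $\nabla f(\cdot,\zeta)$ is $\lesssim K\bar\gamma$.*

*Proof.* We first show that
$$\|\nabla G\|^2+G\,\|\nabla^2G\|\lesssim K\qquad(s<0).\tag{3.1}$$
By continuity, we may assume that $s$ is not an endpoint of an operation. Let $B$ be the outermost non-root well whose open core does not contain $y$. If there is none, then $G=-s$ locally. Otherwise, Lemma 2.1(b) gives the local formula
$$G=-s+\Sigma(s)+p_B(1-\psi_B)+q_B(1-\chi_B),$$
where $\Sigma$ is the combined depth of the successors of $B$. Take $\sigma$ from Lemma 2.1(d), and put $\ell=s-\sigma\le|\sigma|$ and $r=r_B$. Then $G\le2|\sigma|$ and $p_B+q_B\le2\ell$.

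If $B$ is not one of the last two wells, it is frozen and $\dot\Sigma=2$. Otherwise, the current operation has $R\ge r$, and there are three cases.

- In a Split, the first and second derivatives of the depths are $\lesssim1$ and $\lesssim1/R$.
- In a Merge, they are $\lesssim1+\ell/R$ and $\lesssim\ell/R^2$.
- In a Move, the first and second derivatives of $(y_B,r_B)$ are $\lesssim1$ and $\lesssim1/R$.

In all cases, the gradients of $\psi_B$ and $\chi_B$ in $(s,y)$ have norm $\lesssim1/r$, and their Hessians have norm $\lesssim1/r^2$. Hence
$$\|\nabla G\|\lesssim1+\ell/r,\qquad\|\nabla^2G\|\lesssim(\ell+r)/r^2.$$
Now (3.1) follows from Lemma 2.1(d). Letting $s\uparrow0$ gives the same bound for $G_0$ away from $y^*$.

For $s<0$, the first two terms of (2.2) sum to $G^2/2$. For $s\ge0$, they sum to
$$\tfrac12(s+G_0)^2\quad\text{if }s\le G_0,\qquad s^2+G_0^2\quad\text{if }s\ge G_0.\tag{3.2}$$
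These pieces join with continuous gradients, and each has Hessian norm $\lesssim K$. The gradient of $U$ has Lipschitz constant $|s_1|/P\lesssim K$. The hints occupy disjoint time intervals, and their weighted Hessians have norm $\lesssim\bar\gamma|s_t|/R\lesssim\bar\gamma K$ by Lemma 2.1(a).

This proves the Lipschitz bound along every segment that avoids the ray $\{s\ge0,\ y=y^*\}$. Such segments are dense, because $D\ge2$. Since $f$ is continuous, the bound extends to $\mathbb R^d$. ∎

**Lemma 3.2 (PL inequality).** *For a sufficiently small absolute constant $\eta$, we have $F\ge G^2/4$, $F^*=F(0,y^*)=0$, and $\|\nabla F\|^2\gtrsim F$ on $\mathbb R^d$.*

*Proof.* During Split $t$ we have $G\ge|s|\gtrsim|s_t|\ge3R$. The hint term of $F$ therefore has absolute value at most $C\eta G^2$ and gradient norm at most $C\eta|s_t|$. Choose $\eta$ so that these are at most $G^2/4$ and $|s|/4$, respectively. This gives the first two claims, and also $F\lesssim G^2+U$ for $s<0$.

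Since $|s_1|\ge P$, we have $\|\nabla U\|^2\ge2U$. Outside Split 1, $\nabla_yF=\nabla U$ wherever $U>0$. At those times it suffices to prove $\|\nabla F\|^2\gtrsim F-U$.

*Times $s\le s_1$ and $s\ge0$.* In the first range, $F-U=s^2/2$. In the second, $F-U$ is given by (3.2). In both, $(\partial_sF)^2\ge2(F-U)$.

*Merge and Move.* Let $B$ be the innermost well. In a Merge,
$$\partial_sG=1-2\psi_B+|\dot p_A|(\psi_A-\chi_B)+|\dot q_A|(\chi_A-\chi_B).$$
The last two terms are nonnegative by nesting, and they vanish where $\psi_B>0$. In a Move, $\partial_sG=1$ outside the disc of $B$. Inside the disc, the vector
$$\big(1,\ \dot y_B+\dot r_B(y-y_B)/r_B\big)$$
has norm $\lesssim1$, and the derivative of $G$ along it is $1-2\psi_B$.

Thus $\|\nabla F\|\gtrsim G$ whenever $\psi_B\notin[1/4,3/4]$. If $\psi_B\in[1/4,3/4]$, then $\|\nabla_yF\|\gtrsim Gp_B/r_B\ge G$ by Lemma 2.1(c).

*Split 1 with $\|y\|\ge2P$.* Here $\nabla_yG=0$ and $\|\nabla U\|\ge|s_1|\ge G/2$. Consequently $\|\nabla_yF\|\ge\frac34\|\nabla U\|$, which proves the claim. In the rest of Split 1, $U\le|s_1|P/2\lesssim G^2$. It remains to show $\|\nabla F\|\gtrsim G$ there and in all later Splits.

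*The remaining points of Split $t$.* Let $A$ and $B$ be the old and new wells. Then
$$\partial_sG=1-2\phi,\qquad\phi=(1-\vartheta(\tau-1))\psi_A+\vartheta(\tau-1)\psi_B,$$
and $\psi_B\le\phi\le\psi_A$. If $\phi\notin[1/4,3/4]$, then $|\partial_sF|\ge G/4$.

Suppose that $\phi\in[1/4,3/4]$. Then $\|z\|\le2$: for $t>1$ this follows from $\psi_A>0$, and for $t=1$ the other points have been treated. Also $\|z-v_t/2\|>1/64$, because $\psi_B<1$. For $t>1$ we have
$$G\le-s+p_A+p_B\le2|s_{t-1}|\lesssim|s_t|,$$
and for $t=1$ we have $G\le2|s_1|$.

Let $\hat z$ be the unit vector along $z-v_t/2$. Whenever $\|z\|\ge1$, we have $\hat z^Tz/\|z\|\ge1/3$. Hence $A$, $B$, $U$ and the hint all contribute nonnegative amounts to $\hat z^T\nabla_yF$. One of the contributions is large.

- If $\tau\le1$, then $\psi_A=\phi$, so $A$ is not the root. It contributes $\gtrsim Gp_A/r_A\ge G$.
- If $1\le\tau\le2$, the hint contributes $\eta|s_t|\,\|z-v_t/2\|\gtrsim G$.
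- If $\tau\ge2$, then $\psi_B=\phi$, and $B$ contributes $\gtrsim Gp_B/r_B\ge G$. ∎

Define the *index* $\iota(x)$ as the largest label of a well in the stack at time $s$ whose disc contains $y$. It is infinite when $s\ge0$ and $y=y^*$.

**Lemma 3.3 (Noise and accuracy).** *For all $x$ and $\zeta$,*
$$\|\nabla f(x,\zeta)-\nabla F(x)\|^2\lesssim\gamma^2\min\{\|\nabla F(x)\|^2,\ F(x^{\rm in})\},\tag{3.3}$$
$$F(x)\gtrsim F(x^{\rm in})\,e^{-C\iota(x)/K}.\tag{3.4}$$

*Proof.* The left side of (3.3) vanishes outside the Splits. During Split $t$ it is $\lesssim\gamma^2s_t^2$. There $s_t^2\le s_1^2$, and $s_t^2\lesssim G^2\lesssim\|\nabla F\|^2$ by Lemma 3.2.

For (3.4), let $t=\iota(x)<\infty$, and let $\sigma$ be the time at which Split $t+1$ ends. If $s\le\sigma$, then $G\ge|\sigma|$. If $\sigma<s<0$, the wells with labels above $t$ have combined depth at least $2(s-\sigma)$. Indeed, all growth after $\sigma$ goes to them, and Merges transfer depth only to larger labels. None of their discs contains $y$, so
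$$G\ge-s+2(s-\sigma)\ge|\sigma|.$$
The case $s\ge0$ follows by letting time increase to $0$ and using $G\ge G_0$.

By Lemma 2.1(a), Split $t+1$ lies in a stage $i\lesssim t/K$, and $|\sigma|\asymp2^{-i}|s_1|$. The bound $F\ge G^2/4$ completes the proof. ∎

### 3.2 Complexity Analysis

From now on, $v_1,v_2,\dots$ are independent with law $\mathcal V$, and independent of the samples. We first bound what can be learned from one hint, following [18, Lemmas 6.1 and 6.2].

**Lemma 3.4.** *Let $v,\xi^1,\xi^2,\dots$ be independent with law $\mathcal N(0,I/(4D))$ on $\mathbb R^D$. Suppose that at most $D\bar\gamma^2/4$ numbers $a^T(v+\gamma\xi^j)$ are observed, with each pair $(a,j)$ chosen adaptively. Given the observations, every ball of radius $\delta\le1/6$ contains $v$ with probability at most $(6\delta)^{D/2}$.*

*Proof.* Each measurement is determined by earlier ones and independent randomness. By induction, the conditional law is the same as if the realized measurements had been fixed in advance. Let $\Pi_j$ be the projector onto the span of the vectors $a$ used with sample $j$. For $\gamma>0$, the conditional law of $v$ is Gaussian with covariance
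$$\frac1{4D}\Big(I+\gamma^{-2}\sum_j\Pi_j\Big)^{-1}.$$
Both the rank and the trace of $\sum_j\Pi_j$ are at most $D\bar\gamma^2/4$. Use the rank if $\gamma\le1$ and the trace if $\gamma>1$. In either case, at most $D/4$ eigenvalues of $\gamma^{-2}\sum_j\Pi_j$ exceed $1$.

The covariance therefore has $k\ge3D/4$ eigenvalues of size at least $1/(8D)$. This also holds for $\gamma=0$, since the unmeasured directions retain their prior law. Project onto the corresponding eigenvectors. The projected density is at most $(8D/(2\pi))^{k/2}$, and a $k$-dimensional ball of radius $\delta$ has volume at most $(2\pi e\delta^2/k)^{k/2}$. The product is at most $(32e\delta^2/3)^{k/2}\le(6\delta)^{D/2}$. ∎

In a fixed dimension, an algorithm will occasionally find a well by chance. We show that such events save only a fraction of the work. Let $Q=\lfloor D\bar\gamma^2/8\rfloor$. For the successive query points $x_1,x_2,\dots$, define
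$$T_0=0,\qquad T_k=\max\{T_{k-1}+1/Q,\ \iota(x_k)\}.$$
Call the label $t\ge1$ *skipped* if $T_{k-1}<t\le\iota(x_k)$ for some $k$.

**Lemma 3.5.** *There is an absolute constant $C$ such that, if $D\ge C\log(2+\gamma)$, every algorithm skips any given label with probability at most $1/10$.*

*Proof.* Fix $t$. Define $f^{(t)}$ by setting $\psi_B=\chi_B=0$ for all wells with labels at least $t$, and deleting the hints with subscripts above $t$. Define $\iota^{(t)}$ like $\iota$, using only labels below $t$. Wherever $\iota<t$, we have $f^{(t)}=f$ and $\iota^{(t)}=\iota$.

Run the algorithm on $f^{(t)}$, compute $T_k$ from $\iota^{(t)}$, and stop when $T_k$ reaches $t$. Up to this stop, the truncated and true runs make the same queries through the first one with $\iota\ge t$. So if $t$ is skipped, the truncated run makes a query with $\iota\ge t$.

For each $m\ge1$, the truncated run makes at most $Qm+1$ queries with $\iota^{(t)}=t-m$. Indeed, after the first such query we have $T_k\ge t-m$, so at most $Qm$ further queries are made.

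Consider a query with $\iota^{(t)}=t-m$. If it has $\iota\ge t$, nesting shows that it lies in the disc of the immediate successor of well $t-m$. The label $t'$ of this successor is at least $t$, and is determined by $m$ and the time coordinate of the query. By Lemma 2.1(e),
$$\|v_{t'}-(y-\bar y)/\lambda\|\le\delta_m:=\min\{3/32,\ Cm^{-1/20}\}.\tag{3.5}$$
We bound the probability that (3.5) holds, with $t'\ge t$, for some query.

Reveal $v_1,\dots,v_{t-1}$ and the components $\xi_1,\dots,\xi_{t-1}$ of all samples. Every answer of $f^{(t)}$ is then known, except for answers to queries with $\iota^{(t)}=t-1$. Each of those gives at most one linear measurement of $v_t+\gamma\xi_t$ for one sample. There are at most $Q+1\le D\bar\gamma^2/4$ such measurements.

Draw the components $\xi_t$ in the order in which they are first needed. Replace these at most $Q+1$ vectors, and $v_t$, by unconditioned Gaussians. This changes the probability of any event by at most $(Q+2)e^{-D/2}$.

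Now condition on the past of a query. If $t'=t$, Lemma 3.4 bounds the probability of (3.5) by $(6\delta_m)^{D/2}$. If $t'>t$, then $v_{t'}$ is independent of the run and of $\bar y$. Its density is at most twice the Gaussian density, so Lemma 3.4 with no observations gives the bound $2(6\delta_m)^{D/2}$. Summing over the queries,
$$\mathbb P(t\text{ is skipped})\le(Q+2)e^{-D/2}+2\sum_{m\ge1}(Qm+1)(6\delta_m)^{D/2}.$$
For $D\ge120$, the two bounds on $\delta_m$ give
$$(6\delta_m)^{D/2}\le(9/16)^{D/2-60}(6C)^{60}m^{-3}.$$
The probability is therefore $\lesssim D\bar\gamma^2(3/4)^D$, which is at most $1/10$ under the stated condition. ∎

**Theorem 3.6 (Hard family).** *There is an absolute constant $C_1\ge2$ with the following property. Let $\mu>0$, $\gamma\ge0$, $\kappa'\ge C_1$, $\Delta'\ge C_1\epsilon$ and $d\ge C_1\log(2+\gamma)$. There is a family of instances on $\mathbb R^d$ such that:*

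- *$F$ satisfies (1.2), attains its minimum, and has $F(0)-F^*=\Delta'$;*
- *$\nabla F$ is $\kappa'\mu$-Lipschitz, and every $\nabla f(\cdot,\zeta)$ is $\bar\gamma\kappa'\mu$-Lipschitz;*
- *$\|\nabla f(x,\zeta)-\nabla F(x)\|^2\le C_1\gamma^2\min\{\|\nabla F(x)\|^2,\mu\Delta'\}$ for all $x$ and $\zeta$.*

*Any algorithm that reaches accuracy $\epsilon$ with probability $2/3$ on every member has budget*
$$W\gtrsim d\,\kappa'\bar\gamma^2\log(\Delta'/\epsilon).$$

*Proof.* By Lemma 3.2, the instances (2.2) satisfy (1.2) with an absolute constant $\mu_0>0$. Replace $f(x,\zeta)$ by $\alpha f(x^{\rm in}+hx,\zeta)$, where $\alpha=\Delta'/F(x^{\rm in})$ and $\alpha h^2\mu_0=\mu$. By Lemma 3.1, the new smoothness constants are at most $CK\mu$ and $CK\bar\gamma\mu$. Choose the largest $J$ with $C2^{12J}\le\kappa'$. For large $C_1$, we have $J\ge6$ and $K\asymp\kappa'$. The noise bound follows from (3.3).

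By (3.4), again for large $C_1$, every $\epsilon$-accurate point has index at least some fixed positive integer
$$t^*\gtrsim K\log(\Delta'/\epsilon).$$
Count the output as query $W+1$. Success then implies $T_{W+1}\ge t^*$.

Suppose that the algorithm succeeds and that $t\le t^*$ is not skipped. Every query made while $T_{k-1}<t$ has index at most $t-1$. The sequence $T_k$ must therefore take all $Q$ values $t-1+1/Q,\dots,t$.

By Lemma 3.5 and Markov's inequality, at least half of the labels $1,\dots,t^*$ are unskipped with probability at least $4/5$. If $W+1<Qt^*/2$, the success probability, averaged over the vectors $v_t$, is thus at most $1/5$. ∎

#### 3.2.1 Iteration Complexity

**Theorem 3.7 (Iteration complexity).** *Suppose that $d$, $\kappa$ and $\Delta/\epsilon$ exceed a sufficiently large absolute constant. Consider any method that evaluates arbitrarily many samples at no more than $N+1$ points per iteration, where $N\ge1$. If it reaches accuracy $\epsilon$ with probability $2/3$ on every instance satisfying Assumptions A–C, its iteration budget is $\gtrsim(d/N)\kappa\Lambda$.*

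*Proof.* Apply Theorem 3.6 with $\gamma=0$, $\kappa'=\kappa$ and $\Delta'=\Delta$. All samples give the same value, so $N+1$ queries simulate one iteration. ∎

For $N\le d$, this matches the iteration bounds of [1] for all five estimators.

#### 3.2.2 Sample Complexity

**Lemma 3.8.** *Under Assumptions A–C, for every $d\ge1$ and $\epsilon\le\Delta/2$, Algorithm 1 reaches accuracy $\epsilon$ with probability at least $2/3$. It uses $\lesssim d[\Gamma(b)\Lambda+\Gamma(n)+n]$ evaluations.*

*Proof.* See Appendix A.2. ∎

**Theorem 3.9 (Sample complexity).** *There is an absolute constant $C_0$ such that, whenever*
$$\kappa\ge C_0,\qquad\Delta\ge C_0\epsilon,\qquad d\ge C_0\log\big(2+\min\{\beta_1+n,\bar\kappa^2\}\big),\tag{3.6}$$
*we have*
$$\mathcal W^*(\epsilon)\asymp d\,\big[\Gamma(b)\log(\Delta/\epsilon)+\Gamma(n)+n\big].$$

*Proof.* Lemma 3.8 gives the upper bound. It suffices to prove each term of the lower bound separately.

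For $m\in\{\beta_1,n\}$, put
$$\gamma^2=\min\{m,\bar\kappa^2\}/C_1^2,\qquad\kappa'=\min\{\kappa,\bar\kappa/\bar\gamma\}.$$
For large $C_0$, condition (3.6) gives $\kappa'\ge C_1$ and $d\ge C_1\log(2+\gamma)$. The instances of Theorem 3.6 satisfy Assumption A, and
$$\kappa'\bar\gamma^2=\Gamma(\bar\gamma^2)\asymp\Gamma\big(1+\min\{m,\bar\kappa^2\}\big).$$

Take $m=\beta_1$ and $\Delta'=\Delta$. The variance is at most $\beta_1\|\nabla F\|^2$, so $\mathcal W^*\gtrsim d\,\Gamma(b)\Lambda$.

Take $m=n$ and $\Delta'=C_1\epsilon$. The variance is at most $n\mu\epsilon=\beta_2$, so $\mathcal W^*\gtrsim d\,\Gamma(n)$ when $n\le\bar\kappa^2$. When $n>\bar\kappa^2$, we have $\Gamma(n)\le n$. It thus remains to prove $\mathcal W^*\gtrsim dn$.

Let $v$ and $\xi$ be independent with law $\mathcal N(0,I/(4d))$ on $\mathbb R^d$, and consider
$$f(x,\xi)=\frac\mu2\|x\|^2-\mu a(v+\gamma\xi)^Tx,\qquad a=\sqrt{288\epsilon/\mu},\qquad\gamma^2=n/72.$$
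The variance equals $\beta_2$, and the initial gap is $144\epsilon\|v\|^2$. The instance is admissible whenever $\|v\|\le1$, so a valid algorithm succeeds with average probability at least $\frac23(1-e^{-d/2})$. Success means $\|\hat x/a-v\|\le1/12$. By Lemma 3.4 with $D=d$, this has probability at most $2^{-d/2}$ if the budget is at most $dn/288$. For large $d$, these bounds are incompatible. ∎

**Table 3.1.** Orders of the number of evaluations under (3.6).

| Regime | Best bound in [1] | $\mathcal W^*(\epsilon)$ |
|---|---|---|
| $\beta_1=\beta_2=0$ | $d\kappa\Lambda$ | $d\kappa\Lambda$ |
| $\beta_2=0$, $\ \bar L\ge L\sqrt{1+\beta_1}$ | $d\kappa(1+\beta_1)\Lambda$ | $d\kappa(1+\beta_1)\Lambda$ |
| $\bar L\ge L\sqrt{1+\beta_1+n}$ | $d\kappa(1+\beta_1+n)\Lambda$ | $d\kappa[(1+\beta_1)\Lambda+n]$ |
| $\bar L=L$, $\ \beta_1\le\kappa^2$ | $d\kappa(1+\beta_1+n)\Lambda$ | $d[\kappa\sqrt{1+\beta_1}\,\Lambda+\kappa\sqrt n+n]$ |

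**Remark 2.** In [1], the ratio $\bar L/L$ can be absorbed into the sampling radius and then disappears from the complexity. Table 3.1 shows that this ratio decides whether the bound is close to optimal. For fixed $\bar L$ and $\beta_2>0$, the term $dn$ dominates as $\epsilon\to0$, and the bound of [1] then exceeds the optimum by a factor of order $\kappa\Lambda$. The dimension requirement in (3.6) stays bounded in this limit.

## 4 Final Remarks

Under (3.6), Theorem 3.9 determines the evaluation complexity of the class analyzed in [1] up to absolute constants. Coordinate finite differences attain it. No choice of directions, interpolation model or quasi-Newton update, and no reuse of samples, improves its order in the worst case.

The result has three limitations. First, the main hard instances are nonconvex, so their lower bounds do not apply to objectives that are strongly convex in the usual sense. Second, the constants are very large: the schedule alone uses $K\ge2^{72}$. The theorems describe orders of growth and do not predict performance on small test problems. Third, with strong noise we require a dimension logarithmic in the noise level, because the wells could otherwise be found by random search. We do not know whether this requirement can be removed while keeping absolute constants.

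## A Supplementary Proofs

### A.1 Proof of Lemma 2.1

Every call Cycle$(\rho,u)$ has $2^{42}\le\rho\le P$. When it begins, the predecessor of the innermost well has radius between $64\rho u$ and $\rho^{8/7}u$. For recursive calls this holds by construction. For calls made by an epoch, the ratio of the two radii is $2^J=P^{1/8}\in[64,\rho^{1/7}]$. In particular, every Move is admissible.

**(a)** Since $\frac3{16}+\frac78\cdot\frac32=\frac32$, induction shows that Cycle$(\rho,u)$ contains at least $2^{-72}\rho^{3/2}$ Splits.

Apart from its subcalls, the Cycle lasts at most $6\rho^{8/7}u$. Its full duration is therefore at most $h(\rho)\rho^{3/2}u$, where
$$h(\rho)=6\rho^{-5/14}+(1+\rho^{-3/16})\,h(\rho^{7/8}),$$
with the second term omitted when $\rho\le2^{48}$. Successive arguments in this recursion differ by a factor of at least $64$. The sums of $\rho^{-5/14}$ and $\rho^{-3/16}$ along it are thus bounded, so $h\lesssim1$.

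Every Split in the Cycle has $R\ge u$. Both the number of Splits and the duration divided by $u$ are consequently $\asymp\rho^{3/2}$.

Step 1 of epoch $l$ lasts $4P2^{-lJ}\le4K2^{-lJ}$. Hence stage $i$ contains $\asymp K$ Splits and lasts $\asymp2^{-i}K$. Summing over later stages proves finiteness and the estimate for $|s|$.

**(b)** New wells are appended at the end, so labels increase. In a Split, $\|y_B-y_A\|+3r_B\le R/2+3R/64<R$. A Merge preserves nesting. In a Move, $\|y_B-y_A\|+3r_B$ is convex along the interpolation and is below $R$ at both ends.

**(c)** Since $\int_0^1\vartheta=1/2$, a new well has $p_B=R$ at $\tau=2$ and $p_B=3R$ at $\tau=3$. This depth does not decrease before the end of the next Split. The radius changes only in Moves. Each Move follows a Split or a Merge of the same scale $R$, so $p_B\ge2R\ge r_B$ throughout it.

**(d) and (e)** Regard epoch $l$ as a call with parameters $\rho=P$ and $u=2^{-lJ}$. Define the *host* of $B$ to be its predecessor, with one exception: during a Merge, the host of the innermost well is $A'$. The last two wells in a Merge thus have the same host.

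Let the call that split the host have parameters $(\rho,u)$ and starting time $\sigma$. The host has radius $\rho u$. By (a),
$$|\sigma|\lesssim Ku,\qquad s-\sigma\lesssim\rho^{3/2}u.\tag{A.1}$$
For a Cycle, the second bound holds because the host is deleted before the call ends. For an epoch, it follows from $s-\sigma\le|\sigma|$ and $K=P^{3/2}$.

The combined depth of the wells after the host is zero at time $\sigma$. It grows at rate at most $2$ until the host itself begins to disappear, and from then on that well hosts nothing. This proves the depth bounds in (d).

There are four possible situations for $B$.

1. It is in the opening Split or Move of the call. Then $t-t^-=1$, $\lambda=\rho u/2$, and $\min\{\rho/64,\rho^{7/8}\}u\le r_B\le\rho u/64$.
2. It is at rest with $r_B=\rho^{7/8}u$ and $\lambda=\rho u/2$. Here $\rho\ge2^{48}$.
3. It is innermost in the closing Merge of a direct subcall Cycle$(\rho',u')$. Here $\rho'u'=\rho^{7/8}u$ and $\rho^{7/8}\le\rho'\le\rho$, while
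$$r_B=\frac{\rho'u'}{\max\{64,(\rho')^{1/8}\}},\qquad\lambda=\frac{\rho'u'}2.$$
4. It is in the closing Move of such a subcall. Then $(r_B,\lambda)$ is a convex combination of the pairs in situations 2 and 3.

In every situation, $r_B\ge\rho^{3/4}u/64$. Together with (A.1), this gives $s-\sigma+r_B\lesssim r_B^2/u$ and completes (d).

In every situation, $\bar y$ is a convex combination of centers of wells with smaller labels. By induction, it depends only on time and $v_1,\dots,v_{t-1}$. We always have $r_B/\lambda\le1/32$, and in situations 2–4 we also have $r_B/\lambda\le2\rho^{-7/64}$.

Finally, $B$ was created within the call that split its host. Hence $t-t^-$ is at most the number of Splits in that call. This number is $\lesssim\rho^2$, also for an epoch, because $JK\le P^2$. Since $7/128>1/20$, part (e) follows. ∎

### A.2 Proof of Lemma 3.8

By Assumption A, forward differences approximate each sample gradient to within $\sqrt d\,\bar L\nu/2$. Letting $\nu\to0$ shows that $\mathbb E\nabla f=\nabla F$.

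We use the following known fact [19, Theorem 2 and its proof]. A smooth function satisfying (1.2), with minimizer set $X^*$, obeys
$$F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2.$$
Let $V(x)$ be the variance of $\nabla f(x,\zeta)$. Comparing with a nearest minimizer gives
$$V(x)\le2\beta_2+2\bar L^2\operatorname{dist}(x,X^*)^2\le2\beta_2+\frac{4\bar L^2}{\mu}(F(x)-F^*).\tag{A.2}$$
By (1.2), the last expression is at most $2\beta_2+2\bar\kappa^2\|\nabla F(x)\|^2$. Combining this with Assumption B, we obtain in round $i$
$$V(x)\le2m\big(\|\nabla F(x)\|^2+\mu\Delta_i\big).\tag{A.3}$$
Note that $w\ge1/\kappa$, and that $\bar L^2\le w^2mL^2$ whenever $w<1$.

Assume that the round starts with expected gap at most $\Delta_i$. Define $\bar g_k$ by the same recursion as $g_k$, at the same iterates, but with exact sample gradients. Summing the finite-difference errors gives
$$\|g_k-\bar g_k\|^2\le(\sqrt d\,\bar L\nu/w)^2\le\mu\Delta_i/16.$$
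Put
$$Y_k=\mathbb E[F(x_k)-F^*],\qquad E_k=\mathbb E\|\bar g_k-\nabla F(x_k)\|^2,$$
$$a_k=\mathbb E\|\nabla F(x_k)\|^2,\qquad h_k=\mathbb E\|g_k\|^2.$$
The descent lemma with step $1/(2L)$ yields
$$Y_{k+1}\le Y_k-\frac{a_k}{4L}-\frac{h_k}{8L}+\frac{E_k}{2L}+\frac{\Delta_i}{32\kappa}.\tag{A.4}$$

Write $Z=\nabla F_{S_{k+1}}-\nabla F$. The error $\bar g_{k+1}-\nabla F(x_{k+1})$ equals
$$(1-w)(\bar g_k-\nabla F(x_k))+wZ(x_{k+1})+(1-w)\big(Z(x_{k+1})-Z(x_k)\big).$$
The last two terms have conditional mean zero. Therefore
$$E_{k+1}\le(1-w)E_k+\frac2M\Big(w^2\,\mathbb EV(x_{k+1})+(1-w)^2\frac{\bar L^2h_k}{4L^2}\Big).$$
Using (A.3), $a_{k+1}\le2a_k+h_k/2$ and $M\ge128wm$, we get
$$E_{k+1}\le(1-w)E_k+\frac w{128}\Big(8a_k+\frac52h_k+4\mu\Delta_i\Big).\tag{A.5}$$
Let $\Phi_k=Y_k+E_k/(wL)$. Add $1/(wL)$ times (A.5) to (A.4), and use $a_k\ge2\mu Y_k$ and $w\ge1/\kappa$. This gives
$$\Phi_{k+1}\le\Big(1-\frac1{4\kappa}\Big)\Phi_k+\frac{\Delta_i}{16\kappa}.$$

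At the start of the round,
$$\mathbb EV(x_0)\le6w^2m\kappa L\Delta_i.$$
For $w=1$, this follows from (A.3) and $a_0\le2L\Delta_i$. For $w<1$, it follows from (A.2), $\beta_2\le m\mu\Delta_i$, $\mu\le w^2\kappa L$ and $\bar L^2\le w^2mL^2$.

Since $|S_0|\ge128\kappa wm$, we have $\Phi_0\le2\Delta_i$. After $\lceil9\kappa\rceil$ steps, the expected gap is at most $(2e^{-9/4}+1/4)\Delta_i\le\Delta_i/2$. By induction, the final expected gap is at most $\epsilon/3$. Markov's inequality gives the success probability.

Round $i$ uses $\lesssim d\kappa(1+wm)\lesssim d(\Gamma(m)+m)$ evaluations, where
$$m\le b+3n\,2^{-(I-1-i)}.$$
The function $\Gamma$ is increasing and subadditive, and $\Gamma(\alpha n)\le\sqrt\alpha\,\Gamma(n)$ for $0\le\alpha\le1$. Also $b\le2\Gamma(b)$, because $b\le2\bar\kappa^2$. Summing over the $I\lesssim\Lambda$ rounds proves the evaluation bound. ∎
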